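# A Short Proof of the Regularity Theorem for the Generalized f-Projection onto a Nonconvex Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a nonempty closed subset of a reflexive Banach space with a smooth dual norm and the Kadec property. We give a short, self-contained proof of the theorem of Al Tane and Lee that five regularity properties of the generalized $f$-projection $\pi_S^f$ and its value function $M_{f,S}$ are equivalent on open sets. The proof rests on one algebraic identity. It applies to every $f$ that is bounded from below, finite somewhere on $S$ and weakly sequentially lower semicontinuous. This class contains the convex differentiable functions allowed in the original theorem.

**2020 Mathematics Subject Classifications:** 49J52, 49J50, 46B20

**Key Words and Phrases:** generalized $f$-projection, Fréchet subdifferential, Kadec property

## 1. Introduction

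The generalized projection $\pi_S$ is due to Alber [1]. Li [2] studied it in reflexive spaces, and Wu and Huang [3] added a function $f$ to the objective, obtaining $\pi_S^f$. Nonconvex sets were treated by Bounkhel [4, 5] and by Bounkhel and Bachar [6], who related the continuity of $\pi_S$ to the differentiability of the value function. Al Tane and Lee [7, Theorem 1] extended these equivalences to $\pi_S^f$, for $f$ convex, Fréchet differentiable and bounded from below. Their proof takes six lemmas. It uses a local Lipschitz estimate, the Mordukhovich–Shao formula for the Clarke subdifferential, and the weak continuity of convex gradients.

The shortest alternative known to us is to assemble the theorem from convex analysis. Following Asplund [8], one writes the value function as the squared norm minus a convex function (see also [9, Proposition 5.1] and [7, Lemma 7]). Besides the continuity and subdifferentiability of that function and an argument with the Kadec property, one then needs two theorems. The first, due to Asplund and Rockafellar [10], links Fréchet differentiability of a conjugate to convergence of minimizing sequences (see [11, Lemma 1], and [12, Theorem 3.1] for a proof by conjugating a modulus of differentiability). The second is the Šmulian-type criterion linking differentiability to continuous selections of the subdifferential [13, Proposition 2.8].

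Our proof uses neither theorem and no result of [7]. It needs no continuity or convexity property of the value function or of Asplund's function. We measure how far each point of $S$ is from being a minimizer, and record in one identity how this excess changes with the projected point. The theorem then reduces to two short implications.

The underlying ideas are classical. Estimate (5) below is Šmulian's argument [14], a sequential form of which appears in [7, Lemma 2]. Inequality (4) is the usual bound behind [13, Proposition 2.8]. The passage from weak to norm convergence follows the pattern of [7, Lemma 6] and of the proof of [11, Proposition 7]. Our contribution is the reduction to one identity, in which the estimate that produces the projection also gives its continuity.

## 2. Mathematical Preliminaries

Throughout, $X$ is a real reflexive Banach space, identified with $X^{**}$. We assume that the dual norm is *smooth*, for which Gâteaux differentiability away from $0$ suffices. We also assume the *Kadec property*: $u_n\rightharpoonup u$ and $\|u_n\|\to\|u\|$ imply $\|u_n-u\|\to0$.

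The Gâteaux derivative of $\frac12\|\cdot\|^2$ at $x^*\in X^*$ is $J^*x^*$, the unique $u\in X$ with $\|u\|=\|x^*\|$ and $\langle x^*,u\rangle=\|x^*\|^2$. The following standard fact is taken for granted in [7]. We include its proof for completeness.

**Lemma 1.** *The function $\frac12\|\cdot\|^2$ is $C^1$ on $X^*$.*

**Proof.** Let $x_n^*\to x^*$ and $u_n=J^*x_n^*$, so that $\|u_n\|\to\|x^*\|$. Any weak subsequential limit $u$ satisfies $\|u\|\le\|x^*\|$ and $\langle x^*,u\rangle=\|x^*\|^2$, so it equals $J^*x^*$. Hence $u_n\to J^*x^*$, weakly by reflexivity and in norm by the Kadec property. A continuous Gâteaux derivative is a Fréchet derivative. □

**Definition 1.** Let $S\subset X$ be nonempty and closed, and let $f:X\to\mathbb R\cup\{\infty\}$ be bounded from below and finite at some point of $S$. For $x^*\in X^*$ and $s\in X$, put
$$V^f(x^*,s)=\|x^*\|^2-2\langle x^*,s\rangle+\|s\|^2+f(s),$$
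$$M_{f,S}(x^*)=\inf_{s\in S}V^f(x^*,s),\qquad \pi_S^f(x^*)=\{s\in S: V^f(x^*,s)=M_{f,S}(x^*)\}.$$

We abbreviate these to $M$ and $\pi$. Since $V^f\ge\inf f$, the function $M$ is real-valued. We call $\pi$ *single-valued* on a set if each of its values there has exactly one element.

**Definition 2.** A vector $z\in X$ belongs to the Fréchet subdifferential $\partial^FM(x^*)$ if for every $\epsilon>0$ there is $r>0$ such that
$$\langle h,z\rangle\le M(x^*+h)-M(x^*)+\epsilon\|h\|\qquad\text{whenever }\|h\|\le r.$$

Our further hypothesis on $f$ will be weak sequential lower semicontinuity. The convex, continuous, Fréchet differentiable functions of [7, Theorem 1] are real-valued and have this property. The next example, which is not needed for the proof, shows that norm continuity cannot replace it.

**Example 1.** Let $S$ be the closed unit ball of $X=\ell_2$, and let $(e_n)$ be the standard basis. Choose a $C^\infty$ function $\chi\ge0$ with $\chi(t)=2-t$ on $[0,1]$, and put
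$$Q(u)=\sum_{k\ge1}u_k^2/k,\qquad f(u)=\chi(\|u\|^2)+Q(u).$$
Then $f$ is nonnegative and $C^\infty$, and $\pi(x^*)$ is the set of minimizers of $Q-2\langle x^*,\cdot\rangle$ on $S$. As $Q$ is strictly convex and weakly lower semicontinuous and $S$ is weakly compact, there is exactly one minimizer. If $x_n^*\to x^*$, every weak subsequential limit of $\pi(x_n^*)$ is a minimizer for $x^*$, so $\pi$ is norm-to-weak continuous. However, $\pi(0)=0$ and $\pi(e_n/n)=e_n$, so $\pi$ is not norm-to-norm continuous.

Thus [7, Lemma 6], which is stated for continuous $f$, needs an additional hypothesis. The statement of [7, Theorem 1] is unaffected, because $f$ is convex there.

## 3. On the regularity of $\pi_S^f$ for a nonconvex set $S$

Put $\varphi=\frac12(\|\cdot\|^2-M)$. For a fixed $x^*\in X^*$, define the *excess*
$$E(s)=\tfrac12\big(V^f(x^*,s)-M(x^*)\big),\qquad s\in S.$$
Then $\inf_SE=0$, and the zeros of $E$ are the points of $\pi(x^*)$. The next lemma contains the identity on which the proof rests.

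**Lemma 2.** *For all $h\in X^*$ and $s\in S$,*
$$\langle h,s\rangle\le\varphi(x^*+h)-\varphi(x^*)+E(s).\tag{1}$$
*If $p\in\pi(x^*)$ and $q\in\pi(x^*+h)$, then*
$$\big[\varphi(x^*+h)-\varphi(x^*)-\langle h,p\rangle\big]+E(q)=\langle h,q-p\rangle,\tag{2}$$
*and both terms on the left are nonnegative. In particular,*
$$0\le E(q)\le\|h\|\,\|q-p\|,\tag{3}$$
$$0\le\varphi(x^*+h)-\varphi(x^*)-\langle h,p\rangle\le\|h\|\,\|q-p\|.\tag{4}$$

**Proof.** By the definitions,
$$\tfrac12\big(V^f(x^*+h,s)-M(x^*+h)\big)=\varphi(x^*+h)-\varphi(x^*)-\langle h,s\rangle+E(s).$$
The left side is nonnegative, which is (1). It vanishes at $s=q$, which is (2). The bracket in (2) is nonnegative by (1) with $s=p$. □

We can now prove the theorem. It contains [7, Theorem 1].

**Theorem 1.** *Let $X$ be a reflexive Banach space with a smooth dual norm and the Kadec property. Let $S\subset X$ be nonempty and closed, and let $U^*\subset X^*$ be open. Suppose that $f:X\to\mathbb R\cup\{\infty\}$ is bounded from below, finite at some point of $S$ and weakly sequentially lower semicontinuous. Then the following are equivalent.*

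*(i) $M_{f,S}$ is $C^1$ on $U^*$.*

*(ii) $M_{f,S}$ is Fréchet differentiable on $U^*$.*

*(iii) $\partial^FM_{f,S}(x^*)\neq\emptyset$ for every $x^*\in U^*$.*

*(iv) $\pi_S^f$ is single-valued and norm-to-weak continuous on $U^*$.*

*(v) $\pi_S^f$ is single-valued and norm-to-norm continuous on $U^*$.*

*In that case $\nabla M_{f,S}=2(J^*-\pi_S^f)$ on $U^*$.*

**Proof.** The implications (i) ⇒ (ii) ⇒ (iii) and (v) ⇒ (iv) are immediate. Two more close the cycle.

**(iii) ⇒ (v).** Fix $x^*\in U^*$, take $z\in\partial^FM(x^*)$, and put $p=J^*x^*-z/2$. By Lemma 1 and Definition 2, for each $\epsilon>0$ there is $r>0$ such that
$$\varphi(x^*+h)-\varphi(x^*)\le\langle h,p\rangle+\epsilon r\qquad\text{for }\|h\|\le r.$$
By (1), $\langle h,s-p\rangle\le\epsilon r+E(s)$ for these $h$. Taking the supremum over $h$ gives
$$\|s-p\|\le\epsilon+E(s)/r\qquad\text{for all }s\in S.\tag{5}$$

Since $\epsilon$ is arbitrary, every sequence in $S$ with $E(s_n)\to0$ converges to $p$. Such sequences exist, $S$ is closed and $E$ is lower semicontinuous, so $p\in S$ and $E(p)=0$. Constant sequences show that $E$ has no other zero. Hence $\pi(x^*)=\{p\}$.

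If $\|h\|\le r/2$ and $q\in\pi(x^*+h)$, then (5) and (3) give
$$\|q-p\|\le\epsilon+\tfrac12\|q-p\|.$$
Thus $\|q-p\|\le2\epsilon$. As $x^*\in U^*$ was arbitrary, (v) holds.

**(iv) ⇒ (i).** Fix $x^*\in U^*$ and let $h_n\to0$ with $x^*+h_n\in U^*$. Put $p=\pi(x^*)$ and $q_n=\pi(x^*+h_n)$. Then $q_n\rightharpoonup p$, so $(q_n)$ is bounded, and (3) gives $E(q_n)\to0$. Therefore
$$\big(\|q_n\|^2-\|p\|^2\big)+\big(f(q_n)-f(p)\big)=2E(q_n)+2\langle x^*,q_n-p\rangle\longrightarrow0.$$
By weak lower semicontinuity, each of the two terms on the left has a nonnegative lower limit, so each tends to $0$. Thus $\|q_n\|\to\|p\|$, and the Kadec property gives $\|q_n-p\|\to0$.

So $\pi$ is norm-to-norm continuous on $U^*$, and the right side of (4) is $o(\|h\|)$. Hence $\varphi$ is Fréchet differentiable on $U^*$ with the continuous derivative $\pi$. By Lemma 1, $M=\|\cdot\|^2-2\varphi$ is $C^1$ on $U^*$, with derivative $2(J^*-\pi)$. □

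## 4. Conclusion

Under the hypotheses of Theorem 1, all five equivalences come from Lemma 2. One subgradient of $M_{f,S}$ yields estimate (5), and with it the existence, uniqueness and continuity of the projection. Weak continuity of the projection becomes norm continuity by (3) and the Kadec property, and then gives differentiability of $M_{f,S}$ by (4). Differentiability of $f$ is never used. Convexity of $f$ can be weakened to weak sequential lower semicontinuity, but Example 1 shows that it cannot simply be dropped.
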